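# Latent Contextual Bandits and the Cost of Learning Cold-Start Policies from Random Recommendations

Claude

*Autonomous unpublished manuscript*

## Abstract

A policy for new users can be trained on earlier users who received uniformly random recommendations. We ask how much of this data is needed when users fall into $N$ arbitrary latent classes, there are $K$ arms, and sessions last $L$ rounds. Existing general bounds have exponent $\min\{2N-1,L\}$. We show that $(KL)^{\tilde O(\sqrt L)}$ users suffice, with only polylogarithmic dependence on $N$ in the exponent. This holds for arbitrary reward distributions and for contexts that never repeat. For linear click models we determine the exponent up to a constant factor. At accuracy $\epsilon$ it is $\min\{N,L,\sqrt{L\ln(NL/\epsilon)}\}$, and this is also the order of the number of random interactions needed per user.

## 1 Introduction

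A recommender system has one short session in which to learn about a new user and act on what it learns. Zhou and Brunskill [2016] model users as members of latent classes, which they learn from earlier users. Their analysis and their sequential experiment train only on each user's first $\tau$ interactions, where arms are drawn uniformly. They take $\tau$ to be $3$, $5$ or $\sqrt L$. Their guarantee uses a spectral estimator [Chaganty and Liang, 2013] that needs linearly independent class vectors, whereas their experiment fits 30 classes to clicks in six dimensions. This suggests a question. *With no condition on the classes, how many randomly served users, and how many interactions with each, determine a near-optimal policy for a whole session?*

One approach ignores the classes and evaluates policies by importance sampling. A random session agrees with a given deterministic policy with probability $K^{-L}$, so the cost is exponential in $L$. Polynomial bounds are known under conditions that make the latent state recoverable from observations [Zhang and Jiang, 2025].

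The opposite approach recovers the classes. In the worst case this takes correlations among $2N-1$ interactions with one user [Rabani et al., 2014; Vandermeulen and Scott, 2019], which may exceed the session length.

We show that correlations among about $\sqrt L$ interactions already determine, approximately, the outcome of every adaptive $L$-round policy. The classes themselves may remain unidentifiable.

The closest work is that of Kwon et al. [2022; 2023], building on Chen and Moitra [2019]. They control all policies through moments of order $\min\{2N-1,L\}$, and this order becomes the exponent of their sample bounds. The off-policy bound of Kwon et al. [2024] also uses order $2N-1$. For a single coin, $r$ moments determine the mixing law to transportation distance $O(1/r)$ [Li et al., 2015], which suggests the scale $\sqrt L$. Related square-root savings occur in quantum query complexity [Kothari, 2014; Beigi and Taghavi, 2020]. Our setting has many arms, adaptive choices and unbounded likelihood ratios, and an item may never be shown twice.

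## 2 Our Approach

### 2.1 Problem Formulation

In round $t\le L$ the system sees a context $X_t=(x_{t,a})_{a\in[K]}$, pulls an arm $a_t$ with feature $x_t=x_{t,a_t}$, and receives a reward $y_t\in[0,1]$. The context sequence is drawn in advance from an arbitrary known law, independently of the user's class.

A *model* $h$ assigns a reward law $P_h(\cdot\mid x)$ to each feature. Given the model, each reward is a fresh draw from this law. A *population* $\mu$ is a distribution over at most $N$ models, and each user's model is drawn independently from $\mu$. When finitely many models are in play, $p_h$ denotes their densities with respect to a common measure.

For a history-dependent policy $\pi$, let $P^\pi_\mu$ be the law of a session and $V_\mu(\pi)$ its expected total reward. The *loss* of $\pi$ is
$$\max_{\pi'}V_\mu(\pi')-V_\mu(\pi).$$
This is the part of the per-user regret that knowledge of the population would remove. A learner receives $U$ independent *logs*, each consisting of the first $\tau\le L$ rounds of a session with uniformly random arms, and returns a policy.

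In the *linear click model*, contexts are i.i.d., features lie in the unit ball of $\mathbb R^d$, and $y_t$ is Bernoulli with mean $\beta_h^\top x_t\in[0,1]$.

### 2.2 Learn a Population and Plan for New Users

> **Algorithm 1**
> 1. Fit a population $\hat\mu$ to the logs by minimum distance.
> 2. Serve each new user with an optimal policy for $\hat\mu$.

The proofs specify the distances. The loss of Algorithm 1 is at most $L\sup_\pi\|P^\pi_\mu-P^\pi_{\hat\mu}\|_1$, so the task is to bound this supremum by something the logs measure.

Let $\delta_r(\mu,\nu)$ be the largest $L^1$ distance between the two laws of $(X_t,a_t,y_t)_{t\in S}$ under uniformly random arms, over sets $S$ of at most $r$ rounds.

## 3 Theoretical Analysis

Throughout, $0<\epsilon\le1/4$, and $C,c$ denote positive absolute constants. Put
$$\rho=\min\Big\{N,\ L,\ \sqrt{L\ln(NL/\epsilon)}\Big\}.$$

**Theorem 1.** *Let $r=\lceil\sqrt L\,\log_2^{C}(8NL/\epsilon)\rceil$. If two populations satisfy $\delta_r(\mu,\nu)\le(3KL)^{-2r}$, then $\|P_\mu^\pi-P_\nu^\pi\|_1\le\epsilon$ for every policy $\pi$.*

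**Theorem 2.** *Suppose the models belong to a known finite family $\mathcal M$. Let $r$ be as in Theorem 1, with $\epsilon/(2L)$ in place of $\epsilon$. Algorithm 1 has expected loss at most $\epsilon$ given $(3KL)^{O(r)}\ln(2|\mathcal M|)$ logs of length $L$. If contexts are i.i.d., length $\min\{r,L\}$ suffices.*

**Theorem 3.** *In the linear click model, Algorithm 1 has expected loss at most $\epsilon$ given $(2dKL/\epsilon)^{O(\rho)}$ logs of length $O(\rho)$.*

**Theorem 4.** *Let $K\ge2$ and $r=\lfloor c\rho\rfloor\ge1$. There are a context law with $d\le L$ and two linear click populations with the following property. If $\tau\le r$, or if $U\le(K/L)^{r+1}$, every learner has expected loss greater than $\epsilon$ on one of them. If also $N\ge L/\epsilon$, this loss is at least $\sqrt L/1024$.*

Auxiliary notation is local to each proof. Theorem 1 needs a low-order statistic that keeps the classes near a reference class and removes the distant ones. Its construction uses random isolation [Valiant and Vazirani, 1986; Beigel et al., 1991] and threshold quantization of Hellinger distance [Pensia et al., 2024].

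**Lemma 1.** *Fix an integer $b\ge\max\{3,\ln 4L\}$, features $x_1,\dots,x_L$, a set of $M\le2^b$ models containing $g$, and numbers $0\le z\le1/2$ and $v\ge1$. Put*
$$W(h)=\sum_t\int\Big(\sqrt{p_h(\cdot|x_t)}-\sqrt{p_g(\cdot|x_t)}\Big)^2,\qquad\Gamma=e^{32b^4}.$$
*Under $\mathbb E_h$, let $A$ contain each round with probability $z$ and let $Y_t\sim P_h(\cdot|x_t)$, all independently. There is a function $\chi(A,Y)$ with $|\chi|\le\Gamma$ such that:*

1. *for each $A$, it is a sum of functions of at most $r_1=O(b^3(v+\sqrt{Lv}))$ of the rewards $Y_t$, $t\notin A$;*
2. *$\mathbb E_h|1-\chi|\le\Gamma e^{-v}$ if $W(h)\le v$ ($h$ is near);*
3. *$\mathbb E_h|\chi|\le\Gamma e^{-v}$ if $W(h)\ge160b^3v$ ($h$ is far).*

**Proof (Lemma 1).** *One count for each far model.* Let $j$ be far. The models $j$ and $g$ define two measures of mass $L$ on pairs $(t,y)$. Name them $P,P'$ so that $\{p>p'\}$ contributes at least half of $W=W(j)$. The sets $E_s=\{1-\sqrt{p'/p}\ge s\}$ satisfy $\sqrt{P(E_s)}-\sqrt{P'(E_s)}\ge s\sqrt{P(E_s)}$. Splitting the following integral at $s^2=W/4L$ gives
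$$\frac W2\le\int_0^12sP(E_s)\,ds\le\frac W4+b\sup_{s>0} s^2P(E_s).$$
Choose $E=E_s$ with $s^2P(E_s)\ge W/5b$, and define
$$Z_j=\sum_{t\notin A}\mathbf 1\{(t,Y_t)\in E\},\qquad \hat\theta_j=\big|\sqrt{Z_j}-\sqrt{\mathbb E_gZ_j}\big|,\qquad\theta_j(h)=\big|\sqrt{\mathbb E_hZ_j}-\sqrt{\mathbb E_gZ_j}\big|.$$
Then $\theta_j(j)^2\ge W(j)/10b$. The triangle inequality in $L^2(E)$ gives $\theta_j(h)^2\le W(h)$. By Chernoff's bound, under $h$ all the inequalities $|\hat\theta_j-\theta_j(h)|\le\sqrt v$ hold except with probability $2Me^{-v}$.

*Thresholds.* Let $u_i=(3i+1)\sqrt v$ for $0\le i\le b$. For $i\ge1$ there is a polynomial $q_{j,i}:[0,L]\to[0,1]$ of degree $O(v+\sqrt{Lv})$ with
$$q_{j,i}(Z_j)\le e^{-v}\ \text{ if }\hat\theta_j\le u_{i-1}+\sqrt v,\qquad q_{j,i}(Z_j)\ge1-e^{-v}\ \text{ if }\hat\theta_j\ge u_i-\sqrt v.$$
Indeed, the ramp in $\hat\theta_j$ from $1/4$ to $3/4$ between these levels extends to an even, $v^{-1/2}$-Lipschitz function of $\sqrt{Z_j}$ on $[-\sqrt L,\sqrt L]$. Jackson's theorem approximates it within $1/10$ by an even polynomial of degree $O(1+\sqrt{L/v})$. Compose this with the polynomial giving the majority probability of $O(v)$ coin flips.

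*Isolation.* For far $h$, let $n_i=\#\{j:\theta_j(h)\ge u_i\}$. Since $1\le n_b\le n_0\le2^b$, some $i$ has $n_{i-1}\le2n_i$.

Draw $i\in[b]$ and $k\in[b+1]$ uniformly, and put each far $j$ in a set $J$ independently with probability $2^{-k}$. The draw *isolates* $h$ if exactly one $j\in J$ has $\theta_j(h)\ge u_{i-1}$, and that $j$ has $\theta_j(h)\ge u_i$. When $n_{i-1}\le2n_i$ and $2^{-k}n_{i-1}\in(1/4,1/2]$, this has probability at least $1/16$. Overall it has probability at least $1/(32b^2)$. Since $Me^{-b}<1$, some list of $R=32b^3$ draws isolates every far model. Define
$$\chi=\prod_{(i,J)\text{ in the list}}\Big(1-\sum_{j\in J}q_{j,i}(Z_j)\Big).$$
The degree bound gives property 1. Each factor has absolute value at most $M$. On the concentration event, every factor is within $Me^{-v}$ of $1$ if $h$ is near, and an isolating factor is within $Me^{-v}$ of $0$ if $h$ is far. Both expectations are therefore at most $(R+4)M^{R+1}e^{-v}\le\Gamma e^{-v}$. ∎

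The next proof first reduces to a sparse random set of rounds, which frees the other rounds for Lemma 1. Analytic continuation and localization have precedents in population recovery [Moitra and Saks, 2013; Lovett and Zhang, 2015]. Multiplying a local approximation by a polynomial cutoff is used by Sherstov [2018].

**Proof (Theorem 1).** Let $\Theta$ be the union of the two supports, $M=|\Theta|\le2N$, $\sigma=\mu-\nu$ and $b=\lceil\log_2(8NL/\epsilon)\rceil$. Fix $\pi$ and $g\in\Theta$. Let $\mathbb E$ refer to a session of $\pi$ with a user of model $g$, and put
$$\xi_t(h)=\frac{p_h(y_t|x_t)}{p_g(y_t|x_t)}-1,\qquad F(z)=\sum_h\sigma_h\prod_t(1+z\xi_t(h)),\qquad\Phi_g(z)=\mathbb E|F(z)|^{1/2}.$$
On sessions where $g$ has maximum likelihood, $P^\pi_\mu-P^\pi_\nu$ has density $F(1)$ with respect to $P^\pi_g$, and $|F(1)|\le2$. Hence
$$\|P^\pi_\mu-P^\pi_\nu\|_1\le\sqrt2\sum_g\Phi_g(1).\tag{1}$$

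*Step 1: one round.* Condition on the contexts, the past and the current arm. Then $\mathbb E\xi=-s$, where $s$ is the $P_h$-mass of $\{p_g=0\}$. The round contributes $w=s+\mathbb E(\sqrt{1+\xi}-1)^2$ to $W(h)$. Let $\Omega=\{0<\operatorname{Re}z<1.1,\ |\operatorname{Im}z|<0.15\operatorname{Re}z\}$. We claim
$$\mathbb E|1+z\xi|^{1/2}\le1\qquad(z\in\Omega),\tag{2}$$
$$\mathbb E\sqrt{1+z\xi}\le1-z^2w/8\qquad(0\le z\le1),\tag{3}$$
$$\mathbb E|1+\zeta\xi|\le1+48w\qquad(|\zeta|=2).\tag{4}$$
For (2), put $u=\xi\operatorname{Re}z\ge-1.1$. Then
$$(1+u/2)^4-(1+u)^2=u^2\Big(\frac12+\frac u2+\frac{u^2}{16}\Big)\ge(0.15u)^2,$$
so $|1+z\xi|^{1/2}\le1+u/2$.

For (3), use $\sqrt{1+u}=1+\frac u2-\frac12(\sqrt{1+u}-1)^2$ and $|\sqrt{1+z\xi}-1|\ge\frac z2|\sqrt{1+\xi}-1|$.

For (4), use $|1+u|\le1+\operatorname{Re}u+2\min\{|u|,|u|^2\}$ and $\min\{|\xi|,\xi^2\}\le6(\sqrt{1+\xi}-1)^2$.

*Step 2: reduction to small $z$.* Let $\alpha=10^{-5}b^{-4}$ and $I=[\alpha/2,\alpha]$. The function $\Phi_g$ is a continuous average of log-subharmonic functions, so it is log-subharmonic. By (2), $\Phi_g\le\sum_h|\sigma_h|^{1/2}\le\sqrt{2M}$ on $\Omega$.

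By scaling, the harmonic measure of $I$ in $\Omega\setminus I$ is at least an absolute constant at the point $2\alpha$. A Harnack chain of $O(\ln(1/\alpha))$ discs shows that it is at least $\alpha^{C_0}$ at $1$, for an absolute constant $C_0$. The two-constants theorem gives
$$\Phi_g(1)\le\sqrt{2M}\,\big(\max_I\Phi_g\big)^{\alpha^{C_0}}.\tag{5}$$

*Step 3: a low-order approximation.* Fix $z\in I$. Let $n=b^{C_1}\ge32b^4$, where $C_1$ is a large absolute integer, and put $v=64n/\alpha^2$ and $m=v/2b$. With $A$ as in Lemma 1, define
$$\ell_A(\zeta)=\prod_{t\in A}(1+\zeta\xi_t(h)),\qquad\ell_A^{\le m}=\sum_{S\subseteq A,\,|S|\le m}\ \prod_{t\in S}\xi_t(h),\qquad\ell(h)=\mathbb E_A\ell_A(1).$$
Then $F(z)=\sum_h\sigma_h\ell(h)$. Outside a set of sessions of probability $3Me^{-n}$, every $h$ satisfies
$$\ell(h)\le e^{2n-z^2W(h)/4},\qquad\mathbb E_A|\ell_A(1)-\ell_A^{\le m}|\le2^{-m}e^{n+48zW(h)},\qquad\max_A|\ell_A^{\le m}|\le e^n(3L)^m.\tag{6}$$
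Each bound follows from Markov's inequality:

- By (3), $\sqrt{\ell(h)}\,e^{z^2W(h)/8}$ has mean at most $1$.
- By (4), so does $e^{-48zW(h)}\,\mathbb E_A|\ell_A(\zeta)|$ when $|\zeta|=2$. Cauchy's estimate bounds the Taylor remainder by $2^{-m}$ times the average of $|\ell_A|$ on that circle.
- The sum $\sum_{|S|\le m}\prod_{t\in S}|\xi_t|$ has mean at most $(2L+1)^m$, since each $|\xi_t|$ has conditional mean at most $2$.

With our parameters, the first bound in (6) is at most $e^{-2n}$ unless $h$ is near. The second is at most $e^{n-m/2}\le e^{-2n}$ unless $h$ is far. The third is at most $e^{n+v/2}$.

Apply Lemma 1 to the features of the session. Put $Q(h)=\mathbb E_h[\ell_A^{\le m}\chi(A,Y)]$, where the average is over $A$ and $Y$ only. On the event (6),
$$|\ell(h)-Q(h)|\le\begin{cases}\mathbb E_A|\ell_A(1)-\ell_A^{\le m}|+\Gamma e^{n-v/2}&h\text{ near},\\ \ell(h)+\Gamma e^{n-v/2}&h\text{ far},\\ \ell(h)+\Gamma\big(\ell(h)+\mathbb E_A|\ell_A(1)-\ell_A^{\le m}|\big)&\text{otherwise},\end{cases}$$
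where the last case uses $\ell_A(1)\ge0$. Each bound is at most $3\Gamma e^{-2n}\le3e^{-n}$.

*Step 4: the logs control $Q$.* Put $r_0=m+r_1$. Then $r_0\le\sqrt L\,b^{O(1)}$, so $r_0\le r$ if $C$ is large. The Hoeffding decomposition writes $\chi(A,\cdot)$ as a sum of functions of $Y_T$, where $T\subseteq A^c$ and $|T|\le r_1$, each bounded by $2^{|T|}\Gamma$. Also expand each $\xi_t$ as $(1+\xi_t)-1$. This bounds $|\sum_h\sigma_hQ(h)|$ by a fixed nonnegative combination, of total weight at most $\Gamma(3L)^{r_0}$, of terms
$$\int\Big|\sum_h\sigma_h\prod_{t\in S}\frac{p_h(y_t|x_t)}{p_g(y_t|x_t)}\prod_{t\in T}p_h(Y_t|x_t)\Big|\,dY_T,\qquad S\cap T=\varnothing,\quad|S\cup T|\le r_0.$$
Generate the session from a table containing a reward for every round and arm, independent given the contexts. Bound each term by its sum over all choices of arms in $S\cup T$. Taking expectations cancels the denominators and leaves at most $K^{r_0}\delta_r$. The combination therefore has mean at most $\Gamma(3KL)^{-r}\le e^{-n}$.

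On the exceptional set of Step 3, use Cauchy–Schwarz and $\mathbb E|F(z)|\le2$. This gives
$$\Phi_g(z)\le\sqrt{6Me^{-n}}+\sqrt{7e^{-n}}\le6\sqrt M\,e^{-n/2}.$$
By (1) and (5), $\|P^\pi_\mu-P^\pi_\nu\|_1\le12M^2\exp(-n\alpha^{C_0}/2)$, which is at most $\epsilon$ for large $C_1$. ∎

**Proof (Theorem 2).** Given $k$ candidate laws and $U$ samples, the minimum-distance estimate has expected $L^1$ error at most three times the best candidate's error plus $O(\sqrt{\ln(2k)/U})$ [Devroye and Lugosi, 2001, Chapter 6]. Apply it to the log laws of populations whose weights are multiples of $1/U$. Here $k\le(|\mathcal M|(U+1))^N$, and the best error is at most $N/U$.

The resulting error bounds $\delta_r(\mu,\hat\mu)$. With i.i.d. contexts this remains true for logs of length $\min\{r,L\}$, because the rounds are exchangeable. Since $NL/\epsilon\le e^r$, Markov's inequality shows that for the stated $U$ the hypothesis of Theorem 1 fails with probability at most $\epsilon/2L$. The loss is at most $L$ when it fails and $\epsilon/2$ otherwise. ∎

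For clicks, a different approximation removes the extra logarithms. The next lemma extends the $O(\sqrt{L\ln(1/\epsilon)})$ bound on the approximate degree of AND [Buhrman et al., 1999]. Its proof uses the conjugation method of Combes and Thomas [1973].

**Lemma 2.** *Let $0<\eta\le1$, $c_t\in[\eta,2]$, $R\ge1$ and $\mathcal S=\{p\in[0,1]^L:\prod_t\frac{p_t+c_t}{2c_t}\le R\}$. The function $f=\prod_tp_t/c_t$ is uniformly approximated on $\mathcal S$ by a polynomial of total degree at most $r$, with error at most*
$$R^2\exp\Big(-\frac{r\sqrt\eta}{27}+\sum_t\frac{\eta}{c_t}\Big).$$

**Proof (Lemma 2).** By duality, it suffices to bound $|\int f\,d\lambda|$ for a signed measure $\lambda$ on $\mathcal S$ of norm $1$ that annihilates these polynomials. In real $L^2(|\lambda|)$, let $V_k$ be the polynomials of degree at most $k$. Let $D$ act as $k$ on $V_k\ominus V_{k-1}$ for $k\le r$, and as $r+1$ on $V_r^\perp$. Identify functions with multiplication operators, and write $q^\gamma=e^{\gamma D}qe^{-\gamma D}$ with $\gamma=\sqrt\eta/27$. The sign of $\lambda$ lies in $V_r^\perp$ and $D1=0$, so
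$$\Big|\int f\,d\lambda\Big|\le e^{-\gamma(r+1)}\|f^\gamma\|.$$

Suppose $q$ has degree $k$ and $|q|\le1$. Multiplication by $q$ raises the eigenvalue of $D$ by at most $k$, and by symmetry lowers it by at most $k$. Thus $e^{i\theta D}qe^{-i\theta D}$ is a trigonometric polynomial of degree at most $k$, and Bernstein's inequality gives $\|\operatorname{ad}_D^jq\|\le k^j$. Separating odd and even $j$ gives $q^\gamma=q+A+B$, where $A$ is antisymmetric, $\|A\|\le\sinh k\gamma$ and $\|B\|\le\cosh k\gamma-1$.

Now write $f=e^G\prod_tZ_t$, where
$$G=\sum_tG_t\le2\ln R,\qquad G_t=2\ln\frac{p_t+c_t}{2c_t},\qquad Z_t=\frac{4p_tc_t}{(p_t+c_t)^2}\in[0,1].$$
Substitute $p_t=(1-\cos\theta)/2$, $c_t=\sinh^2(\kappa/2)$ and $u=\tanh(\kappa/2)$. The Poisson kernel expansion shows that for $k\ge1$ the coefficients of $\cos k\theta$ in $G_t$ and $Z_t$ are
$$-\frac4ke^{-k\kappa}\qquad\text{and}\qquad4u(1-u^2-2ku)e^{-k\kappa}.$$
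Both have absolute value at most $\frac6ke^{-k\kappa/2}$. Also $\kappa\ge\sqrt{c_t}\ge4\gamma$. Summing over $k$, both functions have decompositions as above with $\|A\|\le24\gamma/\kappa$ and $\|B\|\le48\gamma^2/\kappa^2$.

The norm of an operator exponential is at most the exponential of the top of the spectrum of its symmetric part. Hence $\|e^{G^\gamma}\|\le R^2\exp(\sum_t48\gamma^2/c_t)$. For a unit vector $\psi$, the identity $\langle\psi,A\psi\rangle=0$ gives
$$\|(Z_t+A)\psi\|^2\le\|Z_t\psi\|^2+\|(1-Z_t)\psi\|^2+2\|A\psi\|^2\le1+2\|A\|^2.$$
So $\|Z_t^\gamma\|\le\exp(624\gamma^2/c_t)$. Multiply these bounds and use $672\gamma^2\le\eta$. ∎

**Proof (Theorem 3).** Take two populations, with $\Theta,M,\sigma$ as before, and let $1\le r\le L$. Condition on the contexts and on the policy's random seed. Let $\Delta$ be the largest value of $|\sum_h\sigma_h\prod_i\beta_h^\top x^{(i)}|$ over lists of at most $r$ features from these contexts, with repetition allowed.

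For a click string $\omega$, let $p_t(\beta)$ be the conditional probability of its $t$-th bit. Put $P_\beta^a(\omega)=\prod_t(p_t(\beta)+a)$, so that $\sum_\omega P_\beta^a\le e^{2aL}$.

*The square-root bound.* Set $\sqrt\eta=r/1000L$ and $R=e^{r\sqrt\eta/81}$. For each $\omega$, choose $g\in\Theta$ maximizing $P_{\beta_g}^\eta(\omega)$. Put $c_t=p_t(\beta_g)+\eta$ and $H(\omega)=\sum_{h,h'}P^\eta_{(\beta_h+\beta_{h'})/2}(\omega)$.

If $H>R\prod_tc_t$, then $|P^\pi_\mu(\omega)-P^\pi_\nu(\omega)|\le H/R$. These strings contribute at most $M^2e^{2\eta L}/R$.

Otherwise every $p(\beta_h)$ lies in $\mathcal S$. Let $Q$ be the best approximation in Lemma 2. Since $c_te^{\eta/c_t}\le c_t+2\eta$, replacing $f$ by $Q$ costs at most $2MR^2e^{6\eta L-r\sqrt\eta/27}$ in total.

We have $|Q|\le2R^2$ on $[0,\eta]^L\subseteq\mathcal S$. Its Chebyshev expansion on that cube has at most $(L+1)^r$ terms, each with coefficient at most $2^{r+1}R^2$. As a polynomial in the means $\beta^\top x_t$, each basis element has absolute coefficient sum at most $(12/\eta)^r$. Adding the three contributions, with $c_0=6\cdot10^{-6}$,
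$$\|P^\pi_\mu-P^\pi_\nu\|_1\le12N^2e^{-c_0r^2/L}+N(2L)^{Cr}\Delta.\tag{7}$$

*Few classes or short sessions.* If $r\ge\min\{2N-1,L\}$, then, as in Kwon et al. [2023],
$$\|P^\pi_\mu-P^\pi_\nu\|_1\le(4L+1)^r\Delta.\tag{8}$$
To see this, list the models as $\beta_1,\dots,\beta_M$ and write
$$\prod_tp_t(\beta)=\prod_tp_t(\beta_1)+\sum_t\prod_{s<t}p_s(\beta_1)\,\big(p_t(\beta)-p_t(\beta_1)\big)\prod_{s>t}p_s(\beta).$$
Expand the last product in the same way around $\beta_2$, and continue. Terms with $M$ differences vanish on $\Theta$. For $k$ differences at fixed rounds, their $\sigma$-integral is at most $2^k\Delta$, and the other factors sum to $2^k$ over $\omega$. Summing over the choices of rounds gives (8).

*Estimation.* Take
$$\tau=r=\min\Big\{2N-1,\ L,\ \Big\lceil\sqrt{L\ln(36LN^2/\epsilon)/c_0}\Big\rceil\Big\}=O(\rho).$$
Restrict to the span of the features and change coordinates so that a uniformly chosen feature has $\mathbb E[xx^\top]=I$. Then $\bigotimes_{t\le k}(y_tx_t)$ has mean $\mathbb E_\mu\beta^{\otimes k}$ and mean squared norm at most $d^k$. Fit $\hat\mu$ to the empirical tensors of orders $k\le r$ by least squares. The Euclidean distance $\Xi$ between the moment tensors of $\mu$ and $\hat\mu$ satisfies $\mathbb E\,\Xi\le2\sqrt{rd^r/U}$.

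Let $\Lambda^2=6L^2Kd/\epsilon$. Except with probability $\epsilon/6L$, all features of a new session have norm at most $\Lambda$, and then $\Delta\le\Lambda^r\Xi$. Apply (8) if $r=\min\{2N-1,L\}$. Otherwise apply (7), noting that $N\le e^r$ in this case. The expected loss is at most $2\epsilon/3+(2L)^{Cr}\Lambda^r\,\mathbb E\,\Xi$, which is at most $\epsilon$ for the stated $U$. ∎

**Proof (Theorem 4).** We take $c$ small, so that $N,L\ge1/c$ are large.

*Reduction.* Suppose $\nu_0,\nu_1$ are laws on $[0,1]^n$ with at most $N$ atoms in total and equal moments up to degree $r$. A user draws a fair bit $v$ and a vector $z\sim\nu_v$. There are two equally likely kinds of context:

- A *probe* has a uniform index $i\in[n]$, and arm 1 has mean $z_i$.
- A *decision* gives one of arms 1 and 2 mean $\frac12+\gamma$, and the other mean $\frac12$.

All other arms have mean $0$. This is a linear click model with $d=n+2$. The good arm is $1+v$ in the first population and $2-v$ in the second.

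Suppose the probes in the first $\ell=\lfloor L/2\rfloor$ rounds allow $v$ to be guessed with probability at least $\frac12+\alpha$. Set $\gamma=\alpha/(4\sqrt L)$. Pulling arm 1 in a probe is always best for reward. A policy that knows the population can choose between the two decision arms at random until round $\ell$, and then follow its guess. It pulls the good arm at least $L/4+\alpha L/4$ times in expectation.

Now fix any policy and average over the two populations. The good arm is then independent of $z$. Its two possible values give session laws with KL divergence at most $2L\gamma^2$. By Pinsker's inequality, the policy pulls it at most $L/4+\alpha L/8$ times in expectation. Its average loss is therefore at least $\gamma\alpha L/8=\alpha^2\sqrt L/32$.

Consider the event that no logged user pulls a probe arm more than $r$ times. It depends only on contexts and arms, and on it the logs have the same law under both populations. It fails with probability at most $U\binom\tau{r+1}(2K)^{-r-1}$, which is at most $1/2$ under either hypothesis. Thus every learner has expected loss at least
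$$\alpha^2\sqrt L/64\tag{9}$$
on one population. It remains to construct $\nu_0,\nu_1$.

*Case $N\ge L/\epsilon$.* Let $j=\lceil10^7r^2/L\rceil\le r$ and $n=50j$, so that $d\le L$. Greedy packing and Hoeffding's inequality give at least $e^{n/8}$ words in $\{\pm1\}^n$ at pairwise Hamming distance at least $n/4$. Keep $\lceil e^{5j}\rceil\le e^{6j}$ of them. There are at most $(50e)^j<e^{5j}$ multilinear monomials of degree below $j$. A linear dependence therefore gives laws $\phi_0,\phi_1$ on disjoint sets of these words, with equal moments of degree below $j$.

Let $q$ be a polynomial of degree at most $r$ that is divisible by $u^j$ and bounded by $1$ on $[-1,1]$. Bernstein's inequality and Taylor's theorem give $|q(\sin\theta)|\le(r|\theta|)^j/j!$. Hence $|q(u_0)|\le1/8$ at $u_0=\sin(j/24r)\ge j/25r$. By Hahn–Banach and Carathéodory, there are at most $r+1$ points $u_i\in[-1,1]$ and weights with $\sum_i|w_i|\le1/8$ such that $q(u_0)=\sum_iw_iq(u_i)$ for all such $q$.

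Push the signed measure
$$(\phi_0-\phi_1)\otimes\Big(\delta_{u_0}-\sum_iw_i\delta_{u_i}\Big)$$
forward under $(s,u)\mapsto z=(\mathbf 1+us)/2$. It annihilates polynomials of degree at most $r$, because integrating over $s$ leaves a multiple of $u^j$. Normalize its positive and negative terms to obtain $\nu_0,\nu_1$. Each $\nu_v$ gives weight at least $7/8$ to the component $\phi_v\otimes\delta_{u_0}$. There are at most $(r+2)e^{6j}$ atoms. This is at most $N$ for small $c$, since $r^2\le2c^2L\ln N$ and $L\le N$.

To guess $v$, choose the word $s'$ maximizing $\sum_t(2y_t-1)s'_{i_t}$ over the probes in the first $\ell$ rounds. When $u=u_0$, the true word's lead over any other word has independent increments in $[-2,2]$ with mean at least $u_0/4$ per round. Decoding fails with probability at most $e^{6j-\ell u_0^2/128}\le1/8$. So we may take $\alpha=1/4$, and (9) equals $\sqrt L/1024>\epsilon$.

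*Case $N<L/\epsilon$.* Take $n=1$. The probability of no probe click in $\ell$ rounds is $f(z)=(1-z/2)^\ell$. Let $Q$ be its best degree-$r$ approximation on $[0,1]$, with error $\alpha$. The alternation theorem gives $\nu_0,\nu_1$ on $r+2\le N$ points in total, with equal moments up to degree $r$ and $\nu_0(f)-\nu_1(f)=2\alpha$. Guessing $v=0$ exactly when there is no click succeeds with probability $\frac12+\alpha$.

We bound $\alpha$ by a standard Chebyshev argument (compare Newman and Rivlin [1976]). Let $\sqrt a=\max\{12r/\ell,2/\sqrt\ell\}\le1/2$. On $[a,1]$ we have $|Q|\le\alpha+e^{-a\ell/2}$. Extrapolating to $0$ gives
$$1-\alpha\le(\alpha+e^{-a\ell/2})\,e^{3r\sqrt a}\le\alpha e^{a\ell/4}+e^{-1}.$$
Thus $\alpha\ge0.1e^{-36r^2/\ell}$. Since $r^2\le2c^2L\ln(L/\epsilon)$, the bound (9) is at least $\sqrt L\,(\epsilon/L)^{1/4}/6400>\epsilon$. ∎

Table 1 compares the number of interactions with one user that each result needs to correlate.

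| Result | Order of correlations | Setting |
|---|---|---|
| Importance sampling | $L$ | any rewards and contexts |
| Vandermeulen and Scott [2019] | $2N-1$ | exact recovery from i.i.d. groups |
| Kwon et al. [2023] | $\min\{2N-1,L\}$ | finite rewards, shared state dynamics |
| Theorem 1 | $\sqrt L\operatorname{polylog}(NL/\epsilon)$ | any rewards and contexts |
| Theorems 3 and 4 | $\Theta(\rho)$ | linear clicks, i.i.d. contexts |

*Table 1: Orders of correlation that control every $L$-round policy.*

When $N\ge L$ and $N/\epsilon$ is polynomial in $L$, the earlier order is $L$. Theorem 1 reduces it to $\sqrt L$ up to logarithms, and Theorem 4 shows that this power is optimal. The case $K=1$ says that a mixture of $N$ product distributions on $L$ arbitrary coordinates is approximately determined by its marginals of order $\tilde O(\sqrt L)$. Chen and Moitra [2019] use order $2N$ for binary coordinates. For small $N$ the earlier bounds remain better than Theorem 1.

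For linear clicks with $d=L$, $K\ge(L/\epsilon)^2$ and $\rho$ above an absolute constant, Theorems 3 and 4 show that the minimax number of logged users is $K^{\Theta(\rho)}$. They also show that for large $L$, each of the choices $\tau=3,5,\sqrt L$ can leave a loss of order $\sqrt L$ per user, however many users are logged. A prefix of length $O(\sqrt{L\ln(NL)})$ brings the loss below one click, given enough users. This is consistent with the theorems of Zhou and Brunskill, which rely on the classes being recoverable.

## 4 Conclusion

Random logs determine a near-optimal cold-start policy through correlations of order about $\sqrt L$, without separation, rank or likelihood-ratio conditions. For linear click models the required order is $\Theta(\min\{N,L,\sqrt{L\ln(NL/\epsilon)}\})$.

These results are statistical. We assume a known context law, we do not claim efficient fitting or planning, and the constants are large. The lower bound on the number of users concerns uniform logging only. Whether the order $\rho$ is exact for general rewards and non-repeating contexts remains open.
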